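# HALVE, AVERAGE, COUNT: SHORT PROOFS OF THE QUADRATURE RATES FOR DATASET AGGREGATION

Claude

*Autonomous unpublished manuscript*

## Abstract

A schedule for collecting imitation-learning data along an expert–learner path is a quadrature rule, and Anonymous (2026) bound its error for six standard schedules. Their proof imports McDiarmid's inequality, three scalar quadrature estimates, and a Chebyshev approximation theorem. We give a short self-contained proof of the whole theorem, with the same hypotheses and constants. Four of the bounds follow from one observation: halving the mesh changes the rule by an average of finite differences. The bound for random nodes follows by averaging a scalar exponential moment over sign vectors, which avoids martingales and strictly improves the estimate. The Gauss–Legendre bound for a general holomorphic path takes one Laurent expansion, as is classical. For discounted and finite-horizon occupancies, a counting argument gives a better geometric rate without complex analysis.

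## 1 Introduction

Dataset Aggregation (Ross et al., 2011) gathers states under mixtures of a learner and an expert. With the learner held fixed, the pooled state distribution is a weighted sum of points on a curve of occupancies. Anonymous (2026) compare this sum with the mean of the curve. Their main result, Theorem 5, gives an error of order $n^{-1/2}$ for $n$ random nodes, $n^{-1}$ for endpoint Riemann, $n^{-2}$ for midpoint and trapezoid, and $n^{-4}$ for Simpson, together with geometric decay for Gauss–Legendre.

Except for endpoint Riemann, each of these bounds is obtained from a separate outside theorem. A complete verification therefore involves a martingale concentration argument, three remainder calculations, a polynomial approximation theorem, and a passage from scalars to vectors. We ask how little is needed when nothing is delegated. Three brief arguments suffice, and they use only calculus, Markov's inequality, and Cauchy's formula for Laurent coefficients.

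**Contributions.** We prove the theorem at full strength, and we also recover its horizon-explicit form for Markov decision processes (MDPs). Two arguments are, to our knowledge, new: the sign-averaging proof for random nodes and the counting proof for Gauss–Legendre on occupancy paths. Each uses less machinery than the existing proof and gives a stronger bound. The halving argument assembles classical identities into one lemma that covers four rules. For Gauss–Legendre on an arbitrary holomorphic path we use the textbook argument, and we do not claim to simplify it.

## 2 Related Work

**Concentration in total variation.** The proof for random nodes in Anonymous (2026) is the one used for empirical distributions by Berend & Kontorovich (2012). It bounds the mean through coordinate variances and then applies the bounded-differences inequality (McDiarmid, 1989). A union bound over subsets of states (Weissman et al., 2003) is more elementary, but it puts $\sqrt{(\log 2)/2}\approx0.59$ in front of $\sqrt{d/n}$, where the theorem requires $1/2$. We recover $1/2$ by averaging over the subsets. Averaging exponential moments is the method of mixtures (Robbins, 1970), and the scalar estimate that we average is due to Hoeffding (1963).

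**Elementary quadrature estimates.** Talvila & Wiersma (2012) give simple proofs by integration by parts, constructing and integrating a piecewise polynomial kernel for each rule. Unified calculus treatments are given by Sandomierski (2013) and Perrin (n.d.). The closest precedent for our argument is Büttgenbach et al. (1992), who express Newton–Cotes remainders through higher-order differences, and we claim no priority for that approach. Summing successive refinements goes back to Archimedes' quadrature of the parabola, and the comparison of two Simpson sums underlies adaptive integration (Lyness, 1969). The Gauss–Legendre argument goes back to Bernstein; see Trefethen (2008; 2013, Chapters 8 and 19).

**Coupling of policies.** Kakade & Langford (2002) and Schulman et al. (2015) compare policies through the event that they never disagree along a trajectory. We use the same coupling and count the opportunities for disagreement, because their number bounds a polynomial degree.

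## 3 Schedules and Coverage Error

Let $\mathcal S$ be a set of $d$ states, and let $\alpha\mapsto\rho_\alpha$ be a measurable path of probability vectors on $\mathcal S$, indexed by $[0,1]$. We write $\|\cdot\|$ for the $\ell_1$ norm on $\mathbb R^d$ or $\mathbb C^d$ and for the induced matrix norm. Total variation is half the $\ell_1$ distance. A schedule is a finitely supported probability measure $\nu$ on $[0,1]$, and its coverage error is

$$\mathcal E(\nu):=\frac12\Big\|\int\rho_\alpha\,\nu(\mathrm d\alpha)-\bar\rho\Big\|,\qquad \bar\rho:=\int_0^1\rho_\alpha\,\mathrm d\alpha .$$

Each of the following schedules has $n$ nodes. The random-uniform schedule $\nu_n^{\rm RU}$ gives weight $1/n$ to each of $n$ independent uniform points. The four *compound* schedules cut $[0,1]$ into $m$ equal cells and give each cell mass $1/m$:

- Endpoint Riemann, $\nu_n^{\rm ER}$, puts this mass at the left end of the cell ($m=n$).
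- Midpoint, $\nu_n^{\rm mid}$, puts it at the centre ($m=n$).
- Trapezoid, $\nu_n^{\rm trap}$, splits it equally between the ends ($m=n-1$, $n\ge2$).
- Simpson, $\nu_n^{\rm Simp}$, splits it $1:4:1$ between left end, centre, and right end ($m=(n-1)/2$, $n\ge3$ odd).

The Gauss–Legendre schedule $\nu_n^{\rm GL}$ uses the zeros of the degree-$n$ Legendre polynomial of $[0,1]$, with the weights that make it exact in degrees below $n$.

Smoothness is measured by $M_k:=\sup_\alpha\|\partial_\alpha^k\rho_\alpha\|$. For $\varrho>1$, the shifted Bernstein ellipse $\mathcal B_\varrho$ is the image of the circle $|w|=\varrho$ under

$$z(w):=\tfrac14\,(2+w+w^{-1}).$$

This map sends the unit circle onto $[0,1]$, and it sends $\{1\le|w|\le\varrho\}$ onto the closed region bounded by $\mathcal B_\varrho$.

## 4 What the Rates Require

We state the result for general paths first and then specialise to MDPs. All proofs are in Appendix A.

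### 4.1 General paths

**Theorem 1** (Approximation rates; Anonymous, 2026, Theorem 5)**.**

(i) *For every measurable path and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal E(\nu_n^{\rm RU})\le\frac12\sqrt{\frac dn}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

(ii) *A path that is $L$-Lipschitz in total variation has $\mathcal E(\nu_n^{\rm ER})\le L/(2n)$.*

(iii) *A $C^2$ path has $\mathcal E(\nu_n^{\rm mid})\le M_2/(48n^2)$ and $\mathcal E(\nu_n^{\rm trap})\le M_2/(24(n-1)^2)$.*

(iv) *A $C^4$ path has $\mathcal E(\nu_n^{\rm Simp})\le M_4/(360(n-1)^4)$.*

(v) *Suppose the path has a holomorphic extension to a neighbourhood of the closed region bounded by $\mathcal B_\varrho$, and put $M_\varrho:=\sup_{z\in\mathcal B_\varrho}\|\rho(z)\|$. Then*
$$\mathcal E(\nu_n^{\rm GL})\le\frac{2M_\varrho\,\varrho}{\varrho-1}\,\varrho^{-2n}.$$

In our proof, both terms of (i) come from a single use of Markov's inequality, and every constant in (ii)–(v) is the sum of a geometric series. Table 1 compares the ingredients.

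Table 1: **Ingredients of the two proofs.** Italics mark results that the original proof quotes.

| Part | Anonymous (2026) | This paper |
|---|---|---|
| (i) | variance bound, *McDiarmid's inequality* | one average over signs (Lemma 1) |
| (ii)–(iv) | a direct integral, *three scalar error theorems*, a duality lemma | one halving identity per rule (Lemma 2) |
| (v) | *Chebyshev truncation bound*, a duality lemma | one Laurent expansion |

### 4.2 Occupancy paths

Consider a finite-state MDP with initial distribution $\mu_0$, learner $\hat\pi_0$, and expert $\pi^\star$. The policy $(1-\alpha)\hat\pi_0+\alpha\pi^\star$ has transition matrix $P_\alpha=(1-\alpha)P_0+\alpha P_1$. Let $\varepsilon_\pi$ be the largest total-variation distance between $\hat\pi_0(\cdot\mid s)$ and $\pi^\star(\cdot\mid s)$. We consider three paths, each with a horizon parameter $\kappa$:

- The *discounted* path is $\rho_\alpha=(1-\gamma)\sum_{t\ge0}\gamma^t(P_\alpha^\top)^t\mu_0$, with $\gamma<1$ and $\kappa=\gamma/(1-\gamma)$.
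- The *truncated* path is $\rho_\alpha=H^{-1}\sum_{t<H}(P_\alpha^\top)^t\mu_0$, with $\kappa=H-1$.
- The *stationary* path is the stationary distribution of $P_\alpha$, assumed unique for every $\alpha$, with $\kappa=\sup_\alpha\|(I-P_\alpha^\top+\mathbf 1\mathbf 1^\top)^{-1}\|$.

We assume $\kappa\varepsilon_\pi>0$, since otherwise the path is constant.

**Corollary 2** (Constants for MDPs; Anonymous, 2026, Theorem 4 and Corollary 6)**.** *Put $b:=2\kappa\varepsilon_\pi$. Each of the three paths is rational in $\alpha$ with no pole on $[0,1]$. Theorem 1 applies with $L\le b/2$ and $M_k\le k!\,b^k$, and*

$$\mathcal E(\nu_n^{\rm GL})\le4(1+b)(1+1/b)^{-2n}.$$

*In particular, $n\ge\frac{1+b}2\log\frac{4(1+b)}\eta$ nodes give error at most $\eta$.*

For two of the three paths, geometric convergence has a more direct explanation. A trajectory on which the choice between learner and expert matters fewer than $2n$ times contributes a polynomial of degree below $2n$, which Gauss–Legendre integrates exactly.

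**Proposition 3** (Geometric convergence by counting)**.** *For the discounted path,*

$$\mathcal E(\nu_n^{\rm GL})\le\Big(1+\frac1{\kappa\varepsilon_\pi}\Big)^{-2n}.$$

*For the truncated path, the same bound holds with an extra factor $e$.*

Proposition 3 improves both the ratio and the prefactor in Corollary 2. Its proof uses no derivatives, resolvents, or complex numbers.

## 5 Conclusion and Limitations

The rate hierarchy for dataset aggregation follows from an average over signs, a halving identity, and a Laurent expansion, with no loss in hypotheses or constants. For discounted and finite-horizon occupancies, counting disagreements can replace the Laurent expansion.

The counting argument depends on the MDP structure. It does not cover stationary occupancies or arbitrary holomorphic paths, for which we retain the classical proof. As in the original work, all bounds concern a fixed path and say nothing about a learner that is retrained between rounds.

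## References

Anonymous. Where to query: Dataset aggregation as quadrature in interactive imitation learning. Submission to ICLR 2027, 2026.

Daniel Berend and Aryeh Kontorovich. On the convergence of the empirical distribution. arXiv:1205.6711, 2012.

B. Büttgenbach, G. Lüttgens, and R. J. Nessel. An explicit representation of the remainder of some Newton–Cotes formulas in terms of higher order differences. *Zeitschrift für Analysis und ihre Anwendungen*, 11(1):135–141, 1992.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Sham Kakade and John Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

J. N. Lyness. Notes on the adaptive Simpson quadrature routine. *Journal of the ACM*, 16(3):483–495, 1969.

Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188, 1989.

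Daniel Perrin. Calcul approché d'intégrales. Lecture notes, Université Paris-Saclay, n.d.

Herbert Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41(5):1397–1409, 1970.

Stéphane Ross, Geoffrey Gordon, and Drew Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. In *AISTATS*, 2011.

F. Sandomierski. Unified proofs of the error estimates for the midpoint, trapezoidal, and Simpson's rules. *Mathematics Magazine*, 86, 2013.

John Schulman, Sergey Levine, Philipp Moritz, Michael Jordan, and Pieter Abbeel. Trust region policy optimization. In *ICML*, 2015.

Erik Talvila and Matthew Wiersma. Simple derivation of basic quadrature formulas. arXiv:1202.0249, 2012.

Lloyd N. Trefethen. Is Gauss quadrature better than Clenshaw–Curtis? *SIAM Review*, 50(1):67–87, 2008.

Lloyd N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

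Tsachy Weissman, Erik Ordentlich, Gadiel Seroussi, Sergio Verdú, and Marcelo Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. Technical report, Hewlett-Packard Laboratories, 2003.

## A Proofs

Sections A.1–A.3 are independent of one another and together prove Theorem 1. Sections A.4 and A.5 treat MDPs.

### A.1 Random nodes: averaging over signs

**Lemma 1** (Sums of random probability vectors)**.** *Let $X_1,\dots,X_n$ be independent random probability vectors on $\mathcal S$. Put $Z:=\sum_i(X_i-\mathbb EX_i)$ and $\ell:=\log(1/\delta)>0$. With probability at least $1-\delta$,*

$$\|Z\|^2\le n\,(d+\ell+\tau),\qquad \tau:=\sqrt{\ell^2+2d\ell}.$$

*Proof.* Fix $u\in\{-1,1\}^d$. The variable $Y=u^\top X_i$ lies in $[-1,1]$. The function $\varphi(t)=\log\mathbb Ee^{t(Y-\mathbb EY)}$ has $\varphi(0)=\varphi'(0)=0$, and $\varphi''\le1$ because $\varphi''$ is the variance of $Y$ under a tilted law. Hence $\varphi(t)\le t^2/2$.

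Choose $t>0$ with $nt^2/2=\tau$. Independence gives $\mathbb Ee^{tu^\top Z}\le e^\tau$, and averaging over all $u$ gives

$$\mathbb E\prod_{s}\cosh(tZ_s)\le e^\tau .$$

By Markov's inequality, $\sum_s\log\cosh(tZ_s)\le\ell+\tau$ with probability at least $1-\delta$.

Next, $\sqrt{1+x^2}\le1+\log\cosh x$. Indeed, both sides are even and agree at $0$, and for $x\ge0$ their derivatives satisfy $x/\sqrt{1+x^2}\le\sinh x/\sqrt{1+\sinh^2x}$. On the event above, the Euclidean triangle inequality for the plane vectors $(1,t|Z_s|)$ therefore gives

$$\sqrt{d^2+t^2\|Z\|^2}\le\sum_s\sqrt{1+t^2Z_s^2}\le d+\ell+\tau .$$

Squaring and using $(d+\ell)^2-d^2=\tau^2$, we obtain $t^2\|Z\|^2\le2\tau(d+\ell+\tau)$. Now divide by $t^2=2\tau/n$. □

*Proof of Theorem 1(i).* Let $X_i$ be the value of the path at the $i$-th random node, so that $\mathcal E(\nu_n^{\rm RU})=\|Z\|/(2n)$. Since $\tau\le\ell+\sqrt{2d\ell}$, we have $d+\ell+\tau<(\sqrt d+\sqrt{2\ell})^2$. Lemma 1 thus gives (i), with strict inequality. □

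### A.2 Compound rules: halving the mesh

Let $Q_m$ be the weighted sum of path values formed by a compound rule with $m$ cells, and let $h=1/m$. Write $\Delta_tf(a):=f(a+t)-f(a)$. Table 2 lists the weights that a cell $[a,a+h]$ contributes before and after it is halved. Subtracting them gives a single finite difference in every case.

Table 2: **The effect of halving a cell.** Weights are at $a+jh/4$, $j=0,\dots,4$, in units of $h$. A difference $\theta\,\Delta_{rh}^k$ has constant $c:=|\theta|r^k$.

| Rule | Before | After | Before minus after | $k$ | $c$ |
|---|---|---|---|---|---|
| Endpoint | $(1,0,0,0,0)$ | $\frac12(1,0,1,0,0)$ | $-\frac12\Delta_{h/2}\,\rho(a)$ | 1 | $\frac14$ |
| Midpoint | $(0,0,1,0,0)$ | $\frac12(0,1,0,1,0)$ | $-\frac12\Delta^2_{h/4}\,\rho(a+\frac h4)$ | 2 | $\frac1{32}$ |
| Trapezoid | $\frac12(1,0,0,0,1)$ | $\frac14(1,0,2,0,1)$ | $\frac14\Delta^2_{h/2}\,\rho(a)$ | 2 | $\frac1{16}$ |
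| Simpson | $\frac16(1,0,4,0,1)$ | $\frac1{12}(1,4,2,4,1)$ | $\frac1{12}\Delta^4_{h/4}\,\rho(a)$ | 4 | $\frac1{3072}$ |

**Lemma 2** (Halving)**.** *Fix a row of Table 2. Suppose $\rho$ is continuous and $\|\Delta_t^k\rho(a)\|\le Mt^k$ whenever $0\le a<a+kt\le1$. Then*

$$\|Q_m-\bar\rho\|\le\frac{c}{1-2^{-k}}\,\frac M{m^k}.$$

*Proof.* By Table 2, $Q_m-Q_{2m}$ is an average of $m$ vectors, each of norm at most $cMm^{-k}$. By uniform continuity, $Q_m\to\bar\rho$ as $m\to\infty$. Hence

$$\|Q_m-\bar\rho\|\le\sum_{j\ge0}\|Q_{2^jm}-Q_{2^{j+1}m}\|\le cMm^{-k}\sum_{j\ge0}2^{-jk}.\qquad\square$$

*Proof of Theorem 1(ii)–(iv).* In (ii), the hypothesis of Lemma 2 holds with $M=2L$. In (iii) and (iv) it holds with $M=M_k$, by $k$ applications of $\|\Delta_tf\|\le t\sup\|f'\|$, since $\Delta_t$ commutes with differentiation. The four values of $c/(1-2^{-k})$ are $\frac12,\frac1{24},\frac1{12},\frac1{2880}$. Dividing by two and substituting $m=n,\ n,\ n-1,\ (n-1)/2$ gives

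$$\frac L{2n},\qquad\frac{M_2}{48n^2},\qquad\frac{M_2}{24(n-1)^2},\qquad\frac{M_4}{360(n-1)^4}.\qquad\square$$

### A.3 Gauss–Legendre: a Laurent expansion

We recall why $\nu_n^{\rm GL}$ is a probability measure that is exact in degrees below $2n$. Divide a polynomial of such a degree by the Legendre polynomial. The multiple of the Legendre polynomial vanishes at the nodes and has integral zero by orthogonality, while the remainder is integrated exactly. Exactness on the squared Lagrange basis polynomials and on $1$ then shows that the weights are positive and sum to one.

*Proof of Theorem 1(v).* The function $\rho(z(w))$ is holomorphic near $\{\varrho^{-1}\le|w|\le\varrho\}$ and unchanged by $w\mapsto w^{-1}$. Its Laurent expansion, with Cauchy's formula on $|w|=\varrho$, gives

$$\rho(z(w))=a_0+\sum_{k\ge1}a_k\,(w^k+w^{-k}),\qquad\|a_k\|\le M_\varrho\varrho^{-k}.$$

The factor $w^k+w^{-k}$ is a polynomial of degree $k$ in $\alpha=z(w)$. It is bounded by $2$ for $\alpha\in[0,1]$, where $|w|=1$, so the series converges uniformly there. Terms with $k<2n$ are integrated exactly. Each other term has norm at most $2\|a_k\|$, so its integrals against two probability measures differ by at most $4\|a_k\|$. Therefore

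$$\mathcal E(\nu_n^{\rm GL})\le2M_\varrho\sum_{k\ge2n}\varrho^{-k}=\frac{2M_\varrho\,\varrho}{\varrho-1}\,\varrho^{-2n}.\qquad\square$$

This completes the proof of Theorem 1.

### A.4 Occupancy paths: explicit constants

*Proof of Corollary 2.* Each row of $P_1-P_0$ has $\ell_1$ norm at most $2\varepsilon_\pi$, so $\|\partial_\alpha P_\alpha^\top\|\le2\varepsilon_\pi$. The truncated path is a polynomial of degree at most $H-1$, and the product rule with $\|P_\alpha^\top\|=1$ gives $M_k\le b^k$.

For the other two paths, $A_\alpha\rho_\alpha$ is independent of $\alpha$, where $A_\alpha=I-\gamma P_\alpha^\top$ or $A_\alpha=I-P_\alpha^\top+\mathbf 1\mathbf 1^\top$. The first matrix has an inverse of norm at most $1/(1-\gamma)$.

The second matrix is also invertible. If $A_\alpha x=0$, summing coordinates gives $\mathbf 1^\top x=0$, and hence $P_\alpha^\top x=x$. Then $|x|\le P_\alpha^\top|x|$ coordinatewise, with equality because the sums agree. The nonnegative vectors $|x|\pm x$ are thus invariant and have equal mass, so uniqueness forces $x=0$.

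In both cases $\rho$ is therefore rational with no pole on $[0,1]$, and $\|A_\alpha^{-1}A_\alpha'\|\le b$. Since $A_\alpha$ is affine, differentiating $k$ times gives $A_\alpha\rho_\alpha^{(k)}=-kA_\alpha'\rho_\alpha^{(k-1)}$. Hence $M_k\le k!\,b^k$ and $L\le M_1/2\le b/2$ for all three paths.

By these bounds, the Taylor series about any $\alpha\in[0,1]$ converges within distance $1/b$. The rational function $\rho$ has no pole in that disc, and its norm is at most $2$ within distance $1/(2b)$. Take $\varrho=1+1/b$. For $r=|w|\in[1,\varrho]$, the point $z(w/r)$ lies in $[0,1]$, and

$$|z(w)-z(w/r)|\le\frac{(r-1)+(1-r^{-1})}4\le\frac{r-1}2\le\frac1{2b}.$$

Theorem 1(v) thus applies with $M_\varrho\le2$ and $\varrho/(\varrho-1)=1+b$. The node count follows from $\log(1+1/b)\ge1/(1+b)$. □

### A.5 Occupancy paths: counting disagreements

*Proof of Proposition 3.* Write $\varepsilon=\varepsilon_\pi$. Corresponding rows of $P_0$ and $P_1$ share mass at least $1-\varepsilon$. Splitting off exactly that much common mass gives

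$$P_\alpha=(1-\varepsilon)C+\varepsilon D_\alpha,$$

where $C$ and $D_\alpha$ are stochastic, $C$ is constant, and $D_\alpha$ is affine in $\alpha$.

Run the chain by tossing a coin at each step, using $D_\alpha$ with probability $\varepsilon$ and $C$ otherwise. Stop after an independent number $T$ of steps. In the discounted case take $\Pr(T=t)=(1-\gamma)\gamma^t$, and in the truncated case take $T$ uniform on $\{0,\dots,H-1\}$. The final state has law $\rho_\alpha$.

Let $N$ count the steps that use $D_\alpha$. Given $T$ and the coins, the law of the final state is a polynomial path of degree at most $N$. Its Gauss–Legendre error is zero if $N<2n$, and is always at most one. The joint law of $T$ and the coins does not depend on $\alpha$, so averaging gives

$$\mathcal E(\nu_n^{\rm GL})\le\Pr(N\ge2n).$$

In the discounted case, $q:=\Pr(N\ge1)$ satisfies $q=\gamma\varepsilon+\gamma(1-\varepsilon)q$. Hence $q=\kappa\varepsilon/(1+\kappa\varepsilon)$, and memorylessness gives $\Pr(N\ge2n)=q^{2n}$.

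In the truncated case $T\le\kappa$, so

$$\mathbb E\Big(1+\frac1{\kappa\varepsilon}\Big)^N=\mathbb E\Big(1+\frac1\kappa\Big)^T\le e,$$

and Markov's inequality gives the stated bound. □
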